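\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{mdframed}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{restate}[1]
  {\par\medskip\noindent\textbf{Theorem~#1} (Restated).\ \itshape}{\par\medskip}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\begin{document}

\title{Why Does Distribution Matching Control the Domain Gap: A Short Covariance Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{January 2027}{Why Does Distribution Matching Control the Domain Gap}
\maketitle

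\begin{abstract}
Domain generalization asks that a model have similar risks on its source domains and on unseen target domains. Dong, Gong, Chen, Song, Zhang and Li bounded the probability of a large gap by the information that the model holds about each source domain, the covariate shift of its representation, and the label noise. We give a shorter, self-contained proof of their theorem. The main observation is that the mean absolute deviation of the risk across domains is the covariance between the loss and a sign determined by the domain. Splitting this covariance in two produces the shift term and the noise term at once. The only tools are Taylor's formula and the inequalities of Cauchy--Schwarz and Markov. The argument also applies to bounded losses that are not metrics, removes a free parameter from the final bound, and at least halves the coefficient of its shift and noise terms.
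\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{odels} trained on a few domains are often deployed on others, where their risk may be quite different. Domain generalization (DG) methods try to limit this difference, frequently by matching representations \cite{coral,dann} or gradients \cite{fish,fishr} across the training domains. Dong et al.\ \cite{dong} accounted for both kinds of matching with one tail bound on the gap between source and target risks. It involves the mutual information $I(W;D_i)$ between the hypothesis and a source domain, which gradient matching aims to reduce, and the covariate shift $I(R;D)$, which representation matching aims to reduce.

Their proof, the only earlier one we know of, has three layers. First, two change-of-measure lemmas are obtained from the Donsker--Varadhan formula and combined with Hoeffding's lemma. Second, the target risk is treated one domain at a time: four one-sided comparisons with a reference classifier are assembled, and the resulting conditional divergences are averaged by Jensen's inequality. Third, the source and target tail bounds are joined by a union bound with a splitting parameter $\lambda$.

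We show that no estimate for a fixed domain is needed. Let $V$ be the loss on a random example from a random domain $D$, and let $S$ be the sign of $\E[V|D]-\E V$. For any bounded function $H$ of the representation,
\begin{equation}\label{eq:key}
    \E\abs[\big]{\E[V|D]-\E V}=\Cov(S,V)=\Cov(S,H)+\Cov(S,V-H).
\end{equation}
The first term on the right correlates a function of $D$ with a function of $R$, so $I(R;D)$ controls it. The second is at most $2\E\abs{V-H}$, which gives the noise term. This identity replaces the second layer. One elementary lemma replaces the first, and adding expectations before passing to probabilities removes the third. The contributions are:
\begin{itemize}
    \item \textbf{A short proof}: The source, target and combined bounds of \cite{dong} follow, with their constants, from two applications of one lemma. The whole argument, including the proof of the lemma, is in Appendices~\ref{app:lemma} and~\ref{app:proofs}.
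    \item \textbf{Fewer assumptions}: The covariance bound holds for every bounded loss. Symmetry and the triangle inequality are used only to compare its noise term with that of \cite{dong}.
    \item \textbf{A sharper bound}: In the combined bound, the coefficients $1/\lambda$ and $1/(\lambda(1-\lambda))$ become $1$ and $2$.
\end{itemize}

\section{Problem Setting}\label{sec:setting}
We work in the model of \cite{dong}, which builds on \cite{qrm}. Domains have a common law $\nu$, and a domain $d$ generates examples $Z=(X,Y)$ according to $\mu_d$. A hypothesis $w=(\phi,\psi)$ predicts by $f_w=f_\psi\circ f_\phi$, with encoder $f_\phi:\mathcal X\to\mathcal R$ and classifier $f_\psi:\mathcal R\to\mathcal Y$. Throughout, $(D,Z)$ is a fresh draw with $D\sim\nu$ and $Z\sim\mu_D$, independent of everything else. For a loss $\ell$ and a fixed $w$, put
\begin{equation*}
    R_w=f_\phi(X),\qquad V_w=\ell(f_w(X),Y),\qquad L_d(w)=\E[V_w|D=d],\qquad L(w)=\E V_w.
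\end{equation*}
The source domains $D_1,\dots,D_m$ and the target domains $D'_1,\dots,D'_{m'}$ each have law $\nu$, and may be dependent within either group. A possibly randomized algorithm produces a hypothesis $W$ from the source domains. The source risk, the target risk and the \emph{spread} of the risk are
\begin{equation*}
    L_s(w)=\frac1m\sum_{i=1}^m L_{D_i}(w),\qquad
    L_t(w)=\frac1{m'}\sum_{k=1}^{m'}L_{D'_k}(w),\qquad
    \Gamma(w)=\E\abs{L_D(w)-L(w)}.
\end{equation*}
Logarithms are natural, and all functions that appear are taken to be measurable.

\textbf{Main Assumptions.} We use three of the assumptions of \cite{dong}.
\begin{assumption}\label{as:ind}
    The target domains are independent of the source domains and of the algorithm's randomness, and hence of $W$.
\end{assumption}
\begin{assumption}\label{as:bdd}
    The loss takes values in $[0,M]$.
\end{assumption}
\begin{assumption}\label{as:met}
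    The loss is symmetric and obeys the triangle inequality.
\end{assumption}

\textbf{The Main Theorem.} Let $L^*(w)=\inf_{f^*:\mathcal R\to\mathcal Y}\E\,\ell(f^*(R_w),Y)$ be the label noise of the representation, and set
\begin{equation*}
    A=\frac{M}{m\sqrt2}\sum_{i=1}^m\sqrt{I(W;D_i)},\qquad
    B(w)=\frac{M}{\sqrt2}\sqrt{I(R_w;D)}+2L^*(w),\qquad B=\E B(W).
\end{equation*}
We take the main theorem of \cite{dong} to be its combined bound, Eq.~(3) there, together with the two results from which it is built, Theorems III.2 and III.6 there.
\begin{theorem}[Dong et al.]\label{thm:main}
    Let Assumption~\ref{as:bdd} hold and let $\epsilon>0$.
    \begin{enumerate}
        \item[(a)] $\Pr\{\abs{L_s(W)-L(W)}\ge\epsilon\}\le(A+\E\Gamma(W))/\epsilon$.
        \item[(b)] Under Assumption~\ref{as:met}, every $w$ satisfies $\Gamma(w)\le B(w)$ and $\Pr\{L_t(w)-L(w)\ge\epsilon\}\le B(w)/\epsilon$.
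        \item[(c)] Under Assumptions~\ref{as:ind} and~\ref{as:met}, for every $\lambda\in(0,1)$,
        \begin{equation*}
            \Pr\{\abs{L_t(W)-L_s(W)}\ge\epsilon\}\le\frac{A}{\lambda\epsilon}+\frac{B}{\lambda(1-\lambda)\epsilon}.
        \end{equation*}
    \end{enumerate}
\end{theorem}
The notation of \cite{dong} leaves the encoder implicit. For a fixed encoder, $B$ is exactly the expression $M\sqrt{I(R;D)/2}+2L^*$ written there. For a learned encoder, the shift has to be computed given $W$, as it is in $B$. Appendix~\ref{app:further} shows that (c) is false if the encoder is averaged out first.

\section{Generalization Analysis}\label{sec:analysis}

\subsection{Decomposing the Generalization Gap}
We stay with expectations until the last step. By the triangle inequality,
\begin{equation}\label{eq:split}
    \E\abs{L_t(W)-L_s(W)}\le\frac1m\sum_{i=1}^m\E\abs{L_{D_i}(W)-L(W)}+\frac1{m'}\sum_{k=1}^{m'}\E\abs{L_{D'_k}(W)-L(W)}.
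\end{equation}
Every term concerns a single random domain with law $\nu$. It is therefore enough to compare such a term with the spread, and then to bound the spread.

\subsection{Source-domain Generalization}
The comparison does not need to know whether the domain was used in training.
\begin{theorem}\label{thm:one}
    Let Assumption~\ref{as:bdd} hold, and let $D'\sim\nu$ have any joint law with $W$. Then
    \begin{equation*}
        \E\abs{L_{D'}(W)-L(W)}\le\E\Gamma(W)+M\sqrt{I(W;D')/2}.
    \end{equation*}
\end{theorem}
Target domains are the case $I(W;D')=0$. The inequality is the one that drives the source-domain proof in \cite{dong}. Here it rests on Lemma~\ref{lem:dec}, which needs no moment generating functions.

\subsection{Target-domain Generalization}
Define the part of the loss that the representation does not explain by
\begin{equation*}
    N(w)=\inf_{h:\mathcal R\to[0,M]}\E\abs{V_w-h(R_w)}.
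\end{equation*}
\begin{theorem}\label{thm:cov}
    If Assumption~\ref{as:bdd} holds, then for every $w$,
    \begin{equation*}
        \Gamma(w)\le M\sqrt{I(R_w;D)/2}+2N(w).
    \end{equation*}
    If Assumption~\ref{as:met} also holds, then $N(w)\le L^*(w)$, so that $\Gamma(w)\le B(w)$.
\end{theorem}
The two terms are the two covariances on the right of \eqref{eq:key}.
\begin{mdframed}
    The spread of the risk is a covariance. Covariate shift bounds the part that passes through the representation, and label noise bounds the rest.
\end{mdframed}
The first assertion covers losses excluded by Assumption~\ref{as:met}. For the squared loss on $\mathcal Y=[0,1]$, for example, the choice $h=(f_\psi-f^*)^2$ gives $N(w)\le2\inf_{f^*}\E\abs{Y-f^*(R_w)}$.

\subsection{Combining the Two Bounds}
Inserting Theorem~\ref{thm:one} into \eqref{eq:split} leaves one application of Markov's inequality.
\begin{theorem}\label{thm:gap}
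    If Assumptions~\ref{as:ind} and~\ref{as:bdd} hold, then for every $\epsilon>0$,
    \begin{equation*}
        \Pr\{\abs{L_t(W)-L_s(W)}\ge\epsilon\}\le\frac{A+2\,\E\Gamma(W)}{\epsilon}.
    \end{equation*}
    Under Assumption~\ref{as:met}, the right side is at most $(A+2B)/\epsilon$.
\end{theorem}
This implies Theorem~\ref{thm:main}(c), whose right side is at least $(A+4B)/\epsilon$ for every $\lambda$. Table~\ref{tbl:compare} compares the two proofs.

\begin{table}[ht]
\centering
\small
\caption{The two proofs of Theorem~\ref{thm:main}.}
\label{tbl:compare}
\begin{tabular}{p{0.19\linewidth}p{0.39\linewidth}p{0.32\linewidth}}
\toprule
Step & Dong et al.\ \cite{dong} & This paper \\
\midrule
Change of measure & Two lemmas, one of them quoted; Donsker--Varadhan, Hoeffding, optimization of a parameter & One lemma, proved by Taylor and Cauchy--Schwarz \\
Covariate shift & A conditional divergence for each domain, then Jensen & One covariance \\
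Label noise & Four one-sided estimates, recombined & One pointwise inequality \\
Combination & Two tail bounds and a union bound with $\lambda$ & A sum of expectations, then Markov \\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}
The ingredients of the proof are known, and we list their sources by role.

\textbf{Information-theoretic Bounds.} Xu and Raginsky \cite{xu} bounded the generalization error by mutual information, and Bu et al.\ \cite{bu} did so one sample at a time. The lemma quoted in \cite{dong} is from Harutyunyan et al.\ \cite{haru}, and Lemma~\ref{lem:dec} is the bounded case of its first inequality. The test function used for Theorem~\ref{thm:one} is that of \cite{dong}. Passing through total variation for bounded losses is also established practice \cite{alab,rg}. That substitution alone would change only the first row of Table~\ref{tbl:compare}.

\textbf{Domain Adaptation.} Comparing a classifier with a reference classifier through the triangle inequality goes back to Ben-David et al.\ \cite{bendavid} and Mansour et al.\ \cite{mansour}. Wang and Mao \cite{wangmao} gave a version with the KL divergence for two fixed domains, and the proof in \cite{dong} follows this pattern for each domain. We keep the reference classifier, but use it only to supply one function $h$ in the definition of $N(w)$.

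\textbf{Covariance and Mutual Information.} Lemma~\ref{lem:dec} is a form of Pinsker's inequality, and the proof we include is that of Nishiyama and Sason \cite[Prop.~1]{ns}. The resulting bound on a covariance appears in Wolf et al.\ \cite[Eq.~(5)]{wolf}, and writing an $L^1$ norm as a correlation with a sign is classical. What we add is the decomposition \eqref{eq:key} as a route to the bounds of \cite{dong}, and the common treatment of source and target domains in \eqref{eq:split}.

\section{Conclusion}
The main theorem of \cite{dong} follows from one decoupling inequality used twice: once for the hypothesis and a domain, and once for the representation and a domain. The covariance identity makes the second use direct. It also shows that the metric assumption on the loss serves only to interpret the remainder as label noise.

\appendices

\section{Prerequisite Definitions and Lemmas}\label{app:lemma}

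\begin{definition}[Mutual Information]
    For random variables $U$ and $T$, let $Q=P_U\otimes P_T$. If $P_{U,T}$ has a density $\rho$ with respect to $Q$, then $I(U;T)=\E_Q[\rho\log\rho]$, with $0\log0=0$. Otherwise $I(U;T)=\infty$.
\end{definition}

\begin{lemma}\label{lem:dec}
    Let $\bar T$ have the law of $T$ and be independent of $U$. If $\abs{g}\le M/2$, then
    \begin{equation*}
        \abs{\E g(U,T)-\E g(U,\bar T)}\le M\sqrt{I(U;T)/2}.
    \end{equation*}
\end{lemma}
\begin{proof}
    We may assume $I(U;T)<\infty$. For $0\le t<1$, the function $\rho_t=1+t(\rho-1)$ is positive and $\E_Q\rho_t=1$. Taylor's formula for $x\log x$ at $x=1$ gives
    \begin{equation*}
        \rho\log\rho=(\rho-1)+\int_0^1(1-t)\frac{(\rho-1)^2}{\rho_t}\,dt,
    \end{equation*}
    which also holds where $\rho=0$. Take expectations and apply Cauchy--Schwarz:
    \begin{equation*}
        I(U;T)=\int_0^1(1-t)\,\E_Q\Big[\frac{(\rho-1)^2}{\rho_t}\Big]\,\E_Q[\rho_t]\,dt\ge\frac12\big(\E_Q\abs{\rho-1}\big)^2.
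    \end{equation*}
    The quantity to be bounded is $\abs{\E_Q[g\cdot(\rho-1)]}\le\frac M2\E_Q\abs{\rho-1}\le\frac M2\sqrt{2I(U;T)}$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:analysis}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:one}}
\begin{restate}{\ref{thm:one}}
    Under Assumption~\ref{as:bdd}, $\E\abs{L_{D'}(W)-L(W)}\le\E\Gamma(W)+M\sqrt{I(W;D')/2}$ for any $D'\sim\nu$.
\end{restate}
\begin{proof}
    Apply Lemma~\ref{lem:dec} to $(U,T)=(W,D')$, with $\bar T=D$ and $g(w,d)=\abs{L_d(w)-L(w)}-M/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cov}}
\begin{restate}{\ref{thm:cov}}
    Under Assumption~\ref{as:bdd}, $\Gamma(w)\le M\sqrt{I(R_w;D)/2}+2N(w)$. Under Assumption~\ref{as:met} as well, $N(w)\le L^*(w)$.
\end{restate}
\begin{proof}
    Fix $w$ and $h:\mathcal R\to[0,M]$, and drop the subscript $w$. Let $s(d)=\sgn(L_d(w)-L(w))$, $S=s(D)$ and $H=h(R)$. Since $L_D(w)=\E[V|D]$,
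    \begin{equation*}
        \Gamma(w)=\E[S(V-\E V)]=\Cov(S,H)+\Cov(S,V-H)\le M\sqrt{I(R;D)/2}+2\E\abs{V-H}.
    \end{equation*}
    Here the first covariance is bounded by Lemma~\ref{lem:dec} with $(U,T)=(R,D)$ and $g(r,d)=s(d)(h(r)-M/2)$. The second equals $\E[(S-\E S)(V-H)]$, and $\abs{S-\E S}\le2$. Now take the infimum over $h$.

    For the second claim, given $f^*$, choose $h(r)=\ell(f_\psi(r),f^*(r))$. Assumption~\ref{as:met} gives $\abs{V-H}\le\ell(f^*(R),Y)$ pointwise. Take expectations and the infimum over $f^*$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:gap} and~\ref{thm:main}}
\begin{proof}
    Average Theorem~\ref{thm:one} over the source domains, and then over the target domains, for which $I(W;D'_k)=0$ under Assumption~\ref{as:ind}. This gives
    \begin{equation}\label{eq:two}
        \E\abs{L_s(W)-L(W)}\le A+\E\Gamma(W),\qquad \E\abs{L_t(W)-L(W)}\le\E\Gamma(W).
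    \end{equation}
    By Theorem~\ref{thm:cov}, $\Gamma(w)\le B(w)$ under Assumption~\ref{as:met}. Markov's inequality now turns the first bound in \eqref{eq:two} into part (a). It turns the second, for the constant hypothesis $W\equiv w$, into part (b), even with an absolute value. It turns their sum into Theorem~\ref{thm:gap}. Part (c) follows because $1/\lambda\ge1$ and $1/(\lambda(1-\lambda))\ge2$.
\end{proof}

\section{Further Discussions}\label{app:further}
Nothing in this appendix is used in the proof above. All examples use the $0$--$1$ loss on $\mathcal Y=\{0,1\}$, so $M=1$.

\subsection{Learned Encoders}
Since $W$ is independent of $(D,Z)$, concavity of the square root gives
\begin{equation*}
    B\le M\sqrt{I(R_W;D|W)/2}+2\,\E L^*(W).
\end{equation*}
Theorem~\ref{thm:main}(c) therefore also holds when $I(R;D)$ is read as this conditional mutual information. It fails for the unconditional quantity $I(R_W;D)$. Let $D$ be a fair bit, $X=D$, $Y=0$ and $m=m'=1$. Let $W$ be a fair bit independent of all domains, with encoder $x\mapsto x\oplus W$ and the identity as classifier. Then $I(W;D_1)$, $I(R_W;D)$ and $L^*(W)$ all vanish. However, $L_d(W)=d\oplus W$, so $\abs{L_t(W)-L_s(W)}=1$ with probability $1/2$.

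\subsection{Tightness of the Covariance Bound}
Neither constant in Theorem~\ref{thm:cov} can be lowered. For the first, let $D$ be uniform on $\{\pm1\}$, let $R_w=X$ be Bernoulli with mean $1/2+\delta D$, and take $Y=0$ and $f_w(x)=x$. Then $N(w)=L^*(w)=0$, $\Gamma(w)=\delta$ and $I(R_w;D)=2\delta^2+O(\delta^4)$. For the second, let $X$ be constant, let $Y=D$ be Bernoulli with mean $p\le1/2$, and take $f_w\equiv0$. Then $I(R_w;D)=0$, $N(w)=L^*(w)=p$ and $\Gamma(w)=2p(1-p)$. Let $\delta$ and $p$ tend to $0$.

\subsection{Companion Bounds}
The appendix of \cite{dong} adds to part (a) the bound $\abs{\E L_s(W)-\E L(W)}\le A$. This is Lemma~\ref{lem:dec} with $g(w,d)=L_d(w)-M/2$, averaged over the source domains.

There is also a target bound for unbounded losses \cite[Thm.~III.5]{dong}: if $\E e^{\eta(V_w-L(w))}\le e^{\eta^2\sigma^2/2}$ for all real $\eta$, then
\begin{equation*}
    \Pr\{\abs{L_t(w)-L(w)}\ge\epsilon\}\le\frac{\sigma}{\epsilon}\sqrt{2I(Z;D)}.
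\end{equation*}
It follows from the same sign $S$ and the standard exponential argument \cite{xu}. Assume $I(Z;D)<\infty$, and let $\rho$ be the density of $P_{Z,D}$ with respect to $Q=P_Z\otimes\nu$. For $\eta>0$, put $F=\eta S(V_w-L(w))-\eta^2\sigma^2/2$. Conditioning on $D$ shows that $\E_Qe^F\le1$. Since $\log x\le x-1$,
\begin{equation*}
    \eta\Gamma(w)-\frac{\eta^2\sigma^2}{2}-I(Z;D)=\E\log\frac{e^F}{\rho}\le\E_Qe^F-1\le0.
\end{equation*}
Optimizing over $\eta$ gives $\Gamma(w)\le\sigma\sqrt{2I(Z;D)}$. Finally, $\E\abs{L_t(w)-L(w)}\le\Gamma(w)$ by the triangle inequality, and Markov's inequality completes the proof.

\end{document}
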